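# Anchoring an arbitrary selection rule: same-sample inference and its minimax cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold, a model or a pretest outcome is often chosen with the data that are then used for inference. For i.i.d. data, this paper shows that any rule with countably many outcomes can be *anchored*. The anchored rule is randomized, is nearly independent of the whole sample under every distribution, and keeps the original choice with high probability wherever that choice is reliable. If the original rule errs with probability at most $\varepsilon\le1/16$ on $m$ observations, the worst-case number of additional observations needed to bring the dependence below a small $\rho$ is of order
$$\frac{m}{\rho^2\log(1/\varepsilon)}+\frac{\sqrt m}{\rho}+\frac1{\rho^2}.$$
Hence $o(m)$ additional observations suffice when $\varepsilon\to0$, and some additional observations are necessary. For binary decisions about a Gaussian mean we obtain the sharp asymptotic constant. We apply the method to selection-dependent parameters in threshold regression and in cross-fitting with arbitrary bounded learners. The construction can require exponentially many refits.

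*Keywords:* Post-selection inference, Threshold regression, Sample splitting, Cross-fitting, Minimax lower bounds.

*JEL classification:* C12, C14, C24, C52.

## 1. Introduction

Empirical researchers often let the data choose a specification and then report confidence intervals for it. Threshold regression is a leading example. In the model
$$Y_i=X_i'\beta_0+X_i'\delta_0\mathbf 1\{Q_i<\tau_0\}+U_i,\qquad i=1,\dots,n,\tag{1.1}$$
the regime boundary is estimated before the regime coefficients are examined. Card et al. (2008) use separate samples for the two steps, which leaves fewer observations for each.

Li and Yan (2024) avoid the split. They add to the threshold Lasso of Lee et al. (2016) a vanishing penalty that pulls the estimate toward a reference point, the anchor. Their estimated threshold approaches the anchor when $\delta_0=0$ and approaches $\tau_0$ when the effect is fixed and identified. Because the limit is nonrandom in both cases, the data can be reused. Effects between these two cases are outside their guarantee.

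Their argument raises a general question. Can every selection rule be anchored, so that its choice is essentially unrelated to the sampling error under every distribution? Consistency of the rule is not enough, since its choice can remain random near the boundary between two outcomes (Leeb and Pötscher, 2005). The cost also matters. A high-dimensional rule may work with the available sample and fail with 90% of it.

Our main theorem answers this question for i.i.d. data and rules with countably many outcomes. Measure the dependence between the choice and the sample in total variation. Require the new rule to keep, with probability at least $3/4$, any choice that the original rule makes with probability at least $1-\varepsilon$ from $m$ observations. For $\varepsilon\le1/16$ and small $\rho$, the worst-case number of additional observations that is necessary and sufficient for dependence at most $\rho$ is
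$$k\asymp\frac{m}{\rho^2\log(1/\varepsilon)}+\frac{\sqrt m}{\rho}+\frac1{\rho^2}.\tag{1.2}$$
The constants are universal. They do not depend on the dimension of the data or on the number of outcomes.

Both directions of (1.2) have content. When $\varepsilon\to0$, some $k=o(m)$ makes the dependence vanish. Inference can then use all $m+k$ observations, whereas splitting would leave only $k$. On the other hand, there are consistent rules for which no modification removes the dependence at the same sample size.

The upper bound refits the rule on two nested layers of subsamples. It takes an arithmetic mean in the inner layer and a harmonic mean in the outer layer. The lower bound uses sign recovery for many coefficients near its sharp threshold (see Butucea et al., 2018). One coefficient close to zero can hide among the extreme sampling errors of the others, so any accurate rule is forced to react to its noise.

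This paper contributes first to the literature on post-selection inference. Existing approaches split the sample (Cox, 1975), widen the intervals (Berk et al., 2013), or condition on the selection (Tian and Taylor, 2018; Andrews et al., 2021). Zrnic and Jordan (2023) adjust confidence levels for selection rules that have been made stable. We modify an arbitrary rule and leave the intervals unchanged. As in these papers, the target is the parameter attached to the selected specification, so there is no conflict with impossibility results for a fixed structural parameter.

The closest earlier work concerns replicability, which asks that two independent samples give the same answer under shared randomization (Impagliazzo et al., 2022). The generic transformation of Aamand et al. (2025) multiplies the sample size of a test by $O(\rho^{-2})$. Diakonikolas et al. (2025) notice that $\rho^{-2}$ plays the role of $\log(1/\varepsilon)$ in three testing problems, and they ask for a general reduction. Our theorem gives one direction of that reduction as a special case. Its main concern is the range $k=o(m)$, on which bounds for the total sample size up to constant factors are silent. Subsampling has also been used to obtain privacy (Thakurta and Smith, 2013; Steinke and Steinke, 2025) and leave-one-out stability (Soloff et al., 2024). Those notions concern changing one observation, while ours concerns replacing the entire sample.

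We also extend the method to learners of bounded functions, such as regime classifiers. Standard limit theorems for cross-fitting assume that the learner converges or is stable (Chernozhukov et al., 2018; Bayle et al., 2020), and Fava (2026) weakens these requirements. After anchoring, moment and continuity conditions on the score suffice.

Section 2 defines the anchored rule and determines its cost. Section 3 treats threshold regression and cross-fitting, and Section 4 concludes. All proofs are in the appendix.

### Notation

Write $[n]=\{1,\dots,n\}$, $W=(W_1,\dots,W_n)$, $x_+=\max(x,0)$, $x_-=\max(-x,0)$ and $x\wedge y=\min(x,y)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. We use $P$ for the law of one observation and for probabilities computed under it. All maps are measurable.

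## 2. The Anchored Rule and Its Sample Cost

### 2.1 Anchored Selection

A *selection rule* is a map $A:\mathcal W^m\to\mathcal A$, where $\mathcal W$ is any sample space and $\mathcal A$ is a countable set of labels. A label may be a test decision, a set of regressors, or a threshold variable together with a cutoff on a grid. We observe $n=m+k$ data points and fix an anchor $a_*\in\mathcal A$.

For $k\ge1$ and a tuning parameter $\lambda\ge3$, set
$$\eta=\frac{k}{6n},\qquad B=\lceil e^{4\lambda}\rceil,\qquad\Delta_n=\frac{30}{\sqrt{\eta\lambda}}.\tag{2.1}$$
For $T\subseteq[n]$, let $T^\eta$ be the random set obtained by deleting each element of $T$ independently with probability $\eta$. Let $A_T$ be the value of $A$ on the first $m$ observations indexed by $T$, with $A_T=a_*$ if $|T|<m$.

The *anchored rule* $\widetilde A$ is computed in three steps.

(i) Draw independent copies $T_1,\dots,T_B$ of $[n]^\eta$. For each $b$, draw independent copies $T_{b1},\dots,T_{bB}$ of $T_b^\eta$. For $\mathcal S\subseteq\mathcal A$, let $v_b(\mathcal S)$ be the fraction of indices $j$ with $A_{T_{bj}}\in\mathcal S$.

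(ii) Define the score $L$ and the margin $M$ by
$$L(\mathcal S)=-\frac1\lambda\log\left\{\frac1B\sum_{b=1}^B\frac{1}{1+(e^\lambda-1)v_b(\mathcal S)}\right\},\qquad M(\mathcal S)=L(\mathcal S)-L(\mathcal S^c).\tag{2.2}$$

(iii) Draw $\xi$ uniformly on $(0,1/2)$. Set $\widetilde A=a$ if $M(\{a\})>\xi$, and set $\widetilde A=a_*$ if no label qualifies.

The margin is nondecreasing in $\mathcal S$ and satisfies $M(\mathcal S^c)=-M(\mathcal S)$. Therefore $M(\{a'\})\le-M(\{a\})$ for $a'\ne a$, and at most one label qualifies. Labels that receive no votes have margin $-1$.

The two averages in (2.2) form a soft version of the inf–sup regularization of Lasry and Lions (1986). The random cutoff is a device of Impagliazzo et al. (2022).

### 2.2 Finite-Sample Inequalities

**Assumption 1.** The observations $W_1,\dots,W_n$ are i.i.d. with law $P$.

No restriction is placed on $P$ or on the rule.

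**Theorem 1.** *Suppose that Assumption 1 holds.*

*(i) There are nonrandom $a^\circ\in\mathcal A$ and $c^\circ\ge0$, depending on $P$, $A$ and the tuning parameters, with the following property. If $A^\circ=a^\circ$ when $\xi<c^\circ$ and $A^\circ=a_*$ otherwise, then*
$$P(\widetilde A\ne A^\circ)\le\Delta_n.$$

*(ii) For every label $a$ and every set $\mathcal S$ not containing $a_*$,*
$$P(\widetilde A\ne a)\le e^\lambda\left\{P(A_{[m]}\ne a)+e^{-k/3}\right\},\qquad P(\widetilde A\in\mathcal S)\le e^\lambda P(A_{[m]}\in\mathcal S).$$

Part (i) says that the anchored rule agrees, up to probability $\Delta_n$, with a lottery between the anchor and one other label. The lottery does not involve the data. Part (ii) says that reliable choices are kept, and that very unlikely choices other than the anchor remain unlikely.

**Corollary 1.** *Suppose that Assumption 1 holds. For each label $a$, let $I_a(W)$ be a confidence set that covers a parameter $\theta_a(P)$ with probability at least $1-\alpha$. Then*
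$$P\{\theta_{\widetilde A}(P)\in I_{\widetilde A}(W)\}\ge1-\alpha-\Delta_n.$$

**Remark 1.** The vote share from a single layer of subsamples need not concentrate. Let $A=1$ exactly when no observation falls in a given set of probability $1/n$. The share of size-$m$ subsamples voting for $1$ equals one with probability about $1/e$, and it is at most $k/n$ otherwise. The second layer in (2.2) removes jumps of this kind.

### 2.3 The Minimax Cost

For any randomized procedure $\widehat A$ based on $W$, define its *leakage* by
$$\operatorname{Leak}_P(\widehat A)=d_{\rm TV}\left\{\operatorname{law}(\widehat A,W),\ \operatorname{law}(\widehat A)\otimes\operatorname{law}(W)\right\}.$$
This is the largest error in the probability of an event that results from treating the choice as if it came from a separate sample. Banerjee (2026) bounds coverage losses by a quantity of this kind. Theorem 1(i) gives $\operatorname{Leak}_P(\widetilde A)\le2\Delta_n$.

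Call $\widehat A$ *$\nu$-faithful* to $A$ at level $\varepsilon$ if, for all $P$ and $a$,
$$P(A_{[m]}=a)\ge1-\varepsilon\quad\Longrightarrow\quad P(\widehat A=a)\ge1-\nu.$$
The procedure may depend on $A$ and $\varepsilon$ in any way, may use unlimited computation, and may report additional labels. Define
$$\rho^*(m,k,\varepsilon)=\sup_A\ \inf_{\widehat A}\ \sup_P\ \operatorname{Leak}_P(\widehat A).$$
The outer supremum is over all sample spaces and selection rules. The infimum is over $1/4$-faithful procedures that use $m+k$ i.i.d. observations.

**Theorem 2.** *For all $m\ge1$, $k\ge0$ and $0<\varepsilon\le1/16$,*
$$\rho^*(m,k,\varepsilon)\asymp\min\left\{1,\ \sqrt{\frac{m}{k\log(1/\varepsilon)}}+\frac{\sqrt{m+k}}{k}\right\},\tag{2.3}$$
*where the right side is $1$ if $k=0$. The lower bound holds already for rules with two labels.*

Solving (2.3) for $k$ gives (1.2) whenever $\rho$ is below a universal constant. In particular, leakage can be made to vanish for every rule if and only if
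$$\frac{k\log(1/\varepsilon)}{m}\to\infty\qquad\text{and}\qquad\frac{k}{\sqrt m}\to\infty.$$
The second condition remains however small $\varepsilon$ is.

The leading constant can be found in the normal experiment. Let $\rho_G^*(m,k,\varepsilon,\nu)$ be defined as above, with three changes. The laws are restricted to $N(\theta,I_p)$ with $\theta\in\mathbb R^p$, the outer supremum is over all $p$ and all rules with two labels, and procedures must be $\nu$-faithful within this family.

**Theorem 3.** *Fix $\nu\in(0,1/2)$. If $\varepsilon\to0$ and $k\log(1/\varepsilon)/m\to\infty$, then*
$$\rho_G^*(m,k,\varepsilon,\nu)=\{1+o(1)\}\,\frac{1-2\nu}{2\sqrt\pi}\sqrt{\frac{m}{k\log(1/\varepsilon)}}.$$

The denominator contains the surplus $k$, not the total sample size $m+k$.

**Remark 2.** The Gaussian lower bound is visible in an ordinary $z$-statistic. Use labels $a=\pm1$, and let $\bar W$ be the sample mean. For any faithful procedure in the hard instance, the proof yields $\theta$ and $j$ with the following property. The statistic $Z_a=a\sqrt n(\bar W^{(j)}-\theta_j)$ is standard normal for each fixed $a$, but $|P(Z_{\widehat A}\le0)-1/2|$ is at least the lower bound.

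**Remark 3.** By Theorem 1(i), two runs of the anchored rule on independent samples with the same $\xi$ disagree with probability at most $2\Delta_n$. Conversely, the leakage of any procedure is at most this disagreement probability. The proof of Theorem 2 therefore shows that (1.2) is also the minimax additional sample size for replicability.

**Remark 4.** To compare with splitting, let $\theta\in\{-\mu,\mu\}^p$ and $n\mu^2=2r\log p$, with $r>1$ fixed and $n,p\to\infty$. The Bayes rule recovers all signs from $m$ observations with probability $\{1-\Phi(-\sqrt m\mu)\}^p$. This tends to zero if $\lim m/n<1/r$ and to one if $\lim m/n>1/r$. A consistent split thus leaves at most $\{1-1/r+o(1)\}n$ observations for inference. Anchoring with $\lim m/n\in(1/r,1)$ and $\lambda\to\infty$ slowly is consistent and leaves all $n$.

## 3. Anchored Estimators and Uniform Inference

### 3.1 Threshold Regression

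Consider (1.1) with $W_i=(Y_i,X_i,Q_i)$, $E[U_i\mid X_i,Q_i]=0$, $Q_i$ uniform on $[0,1]$, and $\tau_0$ in a compact interval $\mathbb T\subset(0,1)$. For $t\in\mathbb T$, let $\theta(t)$ be a prespecified coefficient of the population projection of $Y_i$ on $(X_i,X_i\mathbf 1\{Q_i<t\})$, assumed unique. Let $Z_n(t)=\sqrt n\{\widehat\theta(t)-\theta(t)\}/\widehat\sigma(t)$ be a studentized statistic computed from all $n$ observations.

**Assumption 2.** $\sup_{t\in\mathbb T}\sup_{z\in\mathbb R}|P\{Z_n(t)\le z\}-\Phi(z)|\le e_n$.

Assumption 2 concerns one nonrandom threshold at a time. It is the type of conclusion that the debiased Lasso literature provides for linear regressions (for example, Caner and Kock, 2018), and we take it as given. It involves neither identification of $\tau_0$ nor equicontinuity in $t$.

Let $\widehat\tau$ be any $\mathbb T$-valued estimator based on $m$ observations. Partition the real line into cells of length $h$ with a uniformly random offset. Round $\widehat\tau$ to the midpoint of the intersection of its cell with $\mathbb T$. Let $\widetilde\tau$ be the anchored version of this rounded rule, with any anchor $\tau_*\in\mathbb T$.

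**Corollary 2.** *Under Assumptions 1 and 2,*
$$\sup_z|P\{Z_n(\widetilde\tau)\le z\}-\Phi(z)|\le e_n+\Delta_n.$$
*If $P(|\widehat\tau-\tau_0|>r)\le\varepsilon$, then also*
$$P(|\widetilde\tau-\tau_0|>h)\le2r/h+e^\lambda(\varepsilon+e^{-k/3}).$$

The first bound does not depend on the strength of the threshold effect except through $e_n$. The meaning of the target $\theta(\widetilde\tau)$ varies across three cases.

#### 3.1.1 Case I. No Threshold

If $\delta_0=0$, then $\theta(t)$ is the structural coefficient for every $t$.

#### 3.1.2 Case II. Identified Threshold

Suppose that $r=o(n^{-1/2})$ and $e^\lambda(\varepsilon+e^{-k/3})\to0$. Suppose also that $\theta(\cdot)$ has a bounded Lipschitz constant and that $1/\widehat\sigma(\widetilde\tau)=O_P(1)$. Choose $h$ with $r/h\to0$ and $\sqrt nh\to0$. Then $\sqrt n\{\theta(\widetilde\tau)-\theta(\tau_0)\}\to0$ in probability, so the statistic may be centered at the structural coefficient.

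#### 3.1.3 Case III. Weak Threshold

In all other cases, the interval refers to the regression at the reported threshold. If $X_i$ is independent of $Q_i$, the interaction coefficients of that regression equal $\kappa(t)\delta_0$, where
$$\kappa(t)=\min\left\{\frac{\tau_0}{t},\frac{1-\tau_0}{1-t}\right\}\in(0,1].$$
This follows by conditioning $\mathbf 1\{Q_i<\tau_0\}$ on $\mathbf 1\{Q_i<t\}$. Conclusions about the sign of an interaction coefficient then apply to the structural coefficient as well.

### 3.2 Learned Regimes

A tree or a threshold in an estimated index need not return exactly the same fit twice, even when it is consistent. We therefore consider a learner $\widehat f$ that maps samples to functions from $\mathcal W$ to $[0,1]$. Write $\widehat f_l$ for its fit on the first $l$ observations, and set $d_P(f,g)=E_P|f-g|$. Fix an anchor function $f_*$.

Take $q$ further observations $W_1',\dots,W_q'$ from $P$ and independent uniform variables $\zeta_1,\dots,\zeta_q$ on $[0,1]$. We call these the *probes*. Following the bit-sampling idea of Indyk and Motwani (1998), define the signature
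$$\mathsf s(f)=\left(\mathbf 1\{f(W_j')>\zeta_j\}\right)_{j\le q}.$$
Apply Section 2.1 to the rule $\mathsf s\circ\widehat f$, with a new symbol $\star$ as anchor. If the result is $\star$, set $\widetilde f=f_*$. Otherwise, list $\widehat f_n$ first and the subsample fits after it, and let $\widetilde f$ be the first function in the list with the selected signature.

**Theorem 4.** *Suppose that Assumption 1 holds.*

*(i) For every learner and every $P$, there is a random function $f^\circ$, independent of $W$, such that*
$$P\{d_P(\widetilde f,f^\circ)>19\lambda/q\}\le3\Delta_n.$$

*(ii) If a nonrandom $f_0$ with values in $[0,1]$ satisfies $E\,d_P(\widehat f_l,f_0)\le r$ for $l\in\{m,n\}$, then*
$$P(\widetilde f\ne\widehat f_n)\le e^\lambda(2qr+e^{-k/3}).$$

With suitable tuning, the anchored learner is thus close to a function independent of the training sample under every distribution. With high probability it is the original fit wherever the original learner is sufficiently accurate.

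### 3.3 Uniform Inference after Cross-Fitting

Divide $N$ i.i.d. observations into $J\ge2$ folds of equal size. For fold $j$, compute $\widetilde f_j$ from the other $n=N(1-1/J)$ observations, using the same probes and the same $\xi$ for all folds. Given a score $\psi_f:\mathcal W\to\mathbb R$, evaluate $\psi_{\widetilde f_j}$ on fold $j$. Let $\widehat\theta$ and $\widehat\sigma^2$ be the mean and variance of these $N$ values. The target is the random quantity
$$\bar\theta=\frac1J\sum_{j=1}^J\int\psi_{\widetilde f_j}\,dP.$$

**Assumption 3.** There are fixed positive constants $c_1$, $C_1$ and $\varkappa$ such that, for all $P\in\mathcal P_N$ and all $f,g$ among $f_*$ and the possible fits,
$$E_P|\psi_f|^3\le C_1,\qquad\operatorname{Var}_P(\psi_f)\ge c_1,\qquad E_P(\psi_f-\psi_g)^2\le C_1\,d_P(f,g)^{\varkappa}.$$

For example, let $\psi_f=f\Gamma_1+(1-f)\Gamma_0$ be a score for the value of a treatment rule $f$. If $\Gamma_0$ and $\Gamma_1$ have bounded third moments, Hölder's inequality gives the last condition with $\varkappa=1/3$. The optimal rule need not be unique.

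**Theorem 5.** *Suppose that Assumption 3 holds and that $J\{\Delta_n+(\lambda/q)^\varkappa\}\to0$ as $N\to\infty$. Then, for every sequence of learners,*
$$\sup_{P\in\mathcal P_N}\sup_z\left|P\left\{\sqrt N(\widehat\theta-\bar\theta)/\widehat\sigma\le z\right\}-\Phi(z)\right|\to0.$$
*If the condition of Theorem 4(ii) also holds and $Je^\lambda(qr+e^{-k/3})\to0$, then $\widehat\theta$ equals the ordinary cross-fitted estimator with probability tending to one.*

The rate conditions are compatible with any given sequence $r\to0$. Take $k=\lceil n/J\rceil$, $\lambda=J^4$ and $q=\lceil J^{4+2/\varkappa}\rceil$, and let $J\to\infty$ slowly enough. Every fit then uses $\{1-o(1)\}N$ observations, and $q=o(N)$.

The online method of Luedtke and van der Laan (2016) also gives a normal limit without convergence of the learner. It trains on growing initial segments of the data, so most of its fits are inaccurate if the learner needs nearly the whole sample.

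## 4. Conclusion

For i.i.d. data, anchoring applies to every selection rule with countably many outcomes, and its worst-case cost is (1.2). A vanishing fraction of additional observations makes a consistent rule asymptotically harmless for later inference. Without additional observations this is impossible in general.

These results describe what is statistically possible. The procedure uses about $e^{8\lambda}$ refits, and the constant in (2.1) is too large for the bound to be informative at ordinary sample sizes. We have not found the sharp constant outside the Gaussian binary case, and we do not treat dependent data.

# Appendix

Section S1 contains three lemmas, and Section S2 proves the main results. Throughout, $K=\log(1/\varepsilon)$ and $\gamma=k/m$.

## S1. Auxiliary Lemmas

We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). Let $Z$ be a square-integrable function of independent variables $W_1,\dots,W_n$, and let $Z_i$ be any square-integrable function of all of them except $W_i$. Then $\operatorname{Var}(Z)\le\sum_iE(Z-Z_i)^2$.

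For a function $f$ on the subsets of $[n]$ and for $s\ne0$, define
$$\mathsf H_sf(T)=s^{-1}\log E\,e^{sf(T^\eta)},\qquad\partial_if(T)=f(T\setminus\{i\})-f(T).$$
If $f$ takes values in $[0,1]$, so does $\mathsf H_sf$.

**Lemma S.1.** *If $f$ takes values in $[0,1]$, then for every $T$,*
$$\sum_i\{\partial_i\mathsf H_{-\lambda}\mathsf H_\lambda f(T)\}^2\le\frac{4}{\eta\lambda}.$$

*Proof. Step 1.* We first show that
$$\sum_i\{\partial_i\mathsf H_\lambda f(T)\}_+^2\le\frac2{\eta\lambda}.\tag{S1.1}$$
The argument is a variant of the entropic proof of Chang's inequality (Impagliazzo et al., 2014).

Let $\mathbb Q$ have density $\exp\{\lambda f(S)-\lambda\mathsf H_\lambda f(T)\}\le e^\lambda$ with respect to the law of $S=T^\eta$. For $i\in T$, the law of $T^\eta$ given $i\notin T^\eta$ is that of $(T\setminus\{i\})^\eta$. Hence
$$\mathbb Q(i\notin S)=\eta\exp\{\lambda\,\partial_i\mathsf H_\lambda f(T)\}.$$
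Put $t_i=\lambda\{\partial_i\mathsf H_\lambda f(T)\}_+$ and $D=\sum_{i\in T}t_i\mathbf 1\{i\notin S\}$. By Jensen's inequality and the density bound,
$$\eta\sum_it_ie^{t_i}=E_{\mathbb Q}D\le\log E_{\mathbb Q}e^D\le\lambda+\log Ee^D\le\lambda+\eta\sum_i(e^{t_i}-1).$$
Since $te^t-e^t+1\ge t^2/2$ for $t\ge0$, (S1.1) follows.

*Step 2.* Let $g=\mathsf H_\lambda f$. Because $\mathsf H_{-\lambda}g=1-\mathsf H_\lambda(1-g)$, applying (S1.1) to $1-g$ gives
$$\sum_i\{\partial_i\mathsf H_{-\lambda}g(T)\}_-^2\le\frac2{\eta\lambda}.$$

*Step 3.* Let $\mathbb Q'$ have density proportional to $e^{-\lambda g(S)}$ with respect to the law of $S=T^\eta$. The set $T^\eta\setminus\{i\}$ has the law of $(T\setminus\{i\})^\eta$, so
$$\exp\{-\lambda\,\partial_i\mathsf H_{-\lambda}g(T)\}=E_{\mathbb Q'}e^{-\lambda\partial_ig(S)}\ge\exp\{-\lambda E_{\mathbb Q'}\partial_ig(S)\}.$$
Thus $\partial_i\mathsf H_{-\lambda}g(T)\le E_{\mathbb Q'}\partial_ig(S)$. Jensen's inequality and (S1.1) give
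$$\sum_i\{\partial_i\mathsf H_{-\lambda}g(T)\}_+^2\le E_{\mathbb Q'}\sum_i\{\partial_ig(S)\}_+^2\le\frac2{\eta\lambda}.$$
Adding the bounds of Steps 2 and 3 completes the proof. ∎

**Lemma S.2.** *Let $M$ be a random nondecreasing function on the subsets of $\mathcal A$, independent of $\xi$. Let $\bar M$ be a nonrandom set function. Suppose that both change sign under complementation and that $E|M(\mathcal S)-\bar M(\mathcal S)|\le\sigma$ for every $\mathcal S$. Define $\widetilde A$ by step (iii) of Section 2.1. Then $P(\widetilde A\ne A^\circ)\le6\sigma$ for a lottery $A^\circ$ of the form in Theorem 1(i), with $a^\circ$ and $c^\circ$ determined by $\bar M$.*

*Proof.* Suppose first that some label $a^\circ$ has $c^\circ:=\bar M(\{a^\circ\})>0$. Write $M^\circ=M(\{a^\circ\})$. Every other label has margin at most $-M^\circ$.

If $M^\circ\ge0$, disagreement requires $\xi$ to lie between $M^\circ$ and $c^\circ$. If $M^\circ<0$, it requires $\xi<\max(c^\circ,-M^\circ)\le|M^\circ-c^\circ|$. The density of $\xi$ is $2$, so the probability of disagreement is at most $2\sigma$.

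Suppose next that $\bar M(\{a\})\le0$ for all $a$. Take $c^\circ=0$, so that $A^\circ=a_*$. Let $\Pi(\mathcal S)$ be the probability that some label in $\mathcal S$ qualifies in step (iii). At most one label qualifies, so $\Pi$ is a measure. Whenever $\bar M(\mathcal S)\le0$, monotonicity gives
$$\Pi(\mathcal S)\le P\{M(\mathcal S)>\xi\}\le2E\{M(\mathcal S)\}_+\le2\sigma.$$
Hence every atom of $\Pi$ is at most $2\sigma$, and $\Pi(\mathcal S)\wedge\Pi(\mathcal S^c)\le2\sigma$ for every $\mathcal S$.

If $\Pi(\mathcal A)>6\sigma$, adding labels one at a time produces a set with mass in $(2\sigma,4\sigma]$. Its complement also has mass above $2\sigma$, a contradiction. Thus $P(\widetilde A\ne a_*)\le\Pi(\mathcal A)\le6\sigma$. ∎

The last lemma drives both lower bounds. Its second-moment step is standard in sparse detection (Ingster, 1997).

**Lemma S.3.** *Let $X_1,\dots,X_p$ be independent, each with a density in a family $\mathcal U$ that contains $f_{+1}$ and $f_{-1}$. Put $f=(f_{+1}+f_{-1})/2$. Let $\chi$ take values $\pm1$ and differ from $s$ with probability at most $e_0$ under $f_s$. Suppose that $G(X_1,\dots,X_p)\in[-1,1]$ satisfies:*

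*(a) $E[G]\prod_ls_l\ge1-2\nu$ under $\bigotimes_lf_{s_l}$, for every $s\in\{\pm1\}^p$;*

*(b) $E|G-EG|\le2\rho$ under every product of densities from $\mathcal U$.*

*Then there is a function $g$ of one coordinate, with values in $[-1,1]$, such that*
$$E_u|g-E_ug|\le2\rho\qquad\text{for all }u\in\mathcal U,\tag{S1.2}$$
*and, for every probability density $u$,*
$$E_u[g\chi]\ge1-2\nu-4pe_0-\left(\frac1p\int\frac{u^2}{f}\right)^{1/2}.\tag{S1.3}$$

*Proof.* Draw $j$ uniformly from $[p]$. Draw the signs $s_l$, $l\ne j$, independently and uniformly, and draw $X_l$ from $f_{s_l}$. Define
$$g(x)=E\Big[G(X_1,\dots,X_{j-1},x,X_{j+1},\dots,X_p)\prod_{l\ne j}s_l\Big].$$
Given $j$ and the signs, the expectation is $\pm E[G\mid X_j=x]$. Condition (b) and Jensen's inequality give (S1.2).

Now draw $X_j$ from $u$, and let $\mathbb M_u$ be the resulting marginal law of $(X_1,\dots,X_p)$. We may assume that the integral in (S1.3) is finite. The density of $\mathbb M_u$ with respect to $\mathbb M=f^{\otimes p}$ is $p^{-1}\sum_lu(X_l)/f(X_l)$. Its variance under $\mathbb M$ is at most $p^{-1}\int u^2/f$, so $\|\mathbb M_u-\mathbb M\|_1$ is at most the square root in (S1.3).

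Replacing each $s_l$ by $\chi(X_l)$ changes a product of signs with probability at most $pe_0$. Therefore
$$E_u[g\chi]\ge E_{\mathbb M_u}\Big[G\prod_l\chi(X_l)\Big]-2pe_0,\qquad E_{\mathbb M}\Big[G\prod_l\chi(X_l)\Big]\ge1-2\nu-2pe_0,$$
where the second inequality averages (a) over $s$. Combining these bounds proves (S1.3). ∎

## S2. Proofs of Main Results

### S2.1 Proofs for Section 2.2

*Proof of Theorem 1.* (i) Fix $\mathcal S$ and put $f(T)=\mathbf 1\{A_T\in\mathcal S\}$. Let $L_\infty(\mathcal S)=\mathsf H_{-\lambda}\mathsf H_\lambda f([n])$. This is (2.2) with both averages replaced by expectations over subsets. The value $\mathsf H_{-\lambda}\mathsf H_\lambda f([n]\setminus\{i\})$ does not depend on $W_i$. Lemma S.1 and the Efron–Stein inequality give
$$\operatorname{Var}\{L_\infty(\mathcal S)\}\le\frac4{\eta\lambda}.\tag{S2.1}$$

We next bound the simulation error conditionally on $W$. Let $\widehat u_b=1+(e^\lambda-1)v_b(\mathcal S)$ and $u_b=E[\widehat u_b\mid T_b]$. Both lie in $[1,e^\lambda]$, and $\operatorname{Var}(\widehat u_b\mid T_b)\le e^\lambda u_b/B$. Hence
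$$E\left|\frac1{\widehat u_b}-\frac1{u_b}\right|\le E\frac{|\widehat u_b-u_b|}{u_b}\le\sqrt{\frac{e^\lambda}{B}}.$$
The variables $1/u_b$ are i.i.d. in $[0,1]$ with mean $e^{-\lambda L_\infty}$. It follows that $E|e^{-\lambda L}-e^{-\lambda L_\infty}|\le2\sqrt{e^\lambda/B}$.

Both exponentials are at least $e^{-\lambda}$. Since $B\ge e^{4\lambda}$ and $\lambda\ge3$,
$$E|L-L_\infty|\le\frac{2e^{-\lambda/2}}{\lambda}\le\frac1{2\sqrt{\eta\lambda}}.$$
Together with (S2.1), this verifies the condition of Lemma S.2 with $\bar M(\mathcal S)=EL_\infty(\mathcal S)-EL_\infty(\mathcal S^c)$ and $\sigma=5/\sqrt{\eta\lambda}$. Part (i) follows.

(ii) Let $\bar v(\mathcal S)=B^{-1}\sum_bv_b(\mathcal S)$. A harmonic mean is at most the arithmetic mean. Applying this in the outer layer for $\mathcal S$ and in the inner layer for $\mathcal S^c$ gives
$$e^{\lambda L(\mathcal S)}\le1+e^\lambda\bar v(\mathcal S),\qquad e^{-\lambda L(\mathcal S^c)}\le e^{-\lambda}\{1+e^\lambda\bar v(\mathcal S)\}.$$
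Multiplying and taking square roots yields
$$e^{\lambda\{1+M(\mathcal S)\}/2}\le1+e^\lambda\bar v(\mathcal S).\tag{S2.2}$$
Since $e^{\lambda/4}\ge2$, the event $M(\mathcal S)\ge-1/2$ forces $\bar v(\mathcal S)\ge e^{-\lambda}$. By Markov's inequality,
$$P\{M(\mathcal S)\ge-1/2\}\le e^\lambda P(A_{T_{11}}\in\mathcal S).\tag{S2.3}$$

The number $n-|T_{11}|$ is binomial with mean at most $2\eta n=k/3$. Its exponential moment at $\log3$ gives $P(|T_{11}|<m)\le3^{-k}e^{2k/3}\le e^{-k/3}$. Given $|T_{11}|\ge m$, the label $A_{T_{11}}$ has the law of $A_{[m]}$.

If $\widetilde A\ne a$, then $M(\{a\}^c)\ge-1/2$. If $\widetilde A\in\mathcal S$ and $a_*\notin\mathcal S$, then $M(\mathcal S)>0$. Both claims now follow from (S2.3). ∎

*Proof of Corollary 1.* The lottery $A^\circ$ is independent of $W$, so $I_{A^\circ}$ covers $\theta_{A^\circ}$ with probability at least $1-\alpha$. Apply Theorem 1(i). ∎

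### S2.2 Proof of the Upper Bound in Theorem 2

*Case 1: $k\le m$.* Set $\lambda=\frac12\{K\wedge(k/3)\}$. If $\lambda<3$, then $K\wedge k<18$, and the right side of (2.3) is bounded below by a positive constant. The original rule is faithful and has leakage at most one, which suffices.

If $\lambda\ge3$, Theorem 1(ii) bounds the error by $2e^{-\lambda}<1/4$. The leakage is at most
$$2\Delta_n\le360\sqrt{\frac{n}{k(K\wedge k)}}\le360\left(\sqrt{\frac{2m}{kK}}+\frac{\sqrt n}{k}\right).$$

*Case 2: $k>m$.* Set $\lambda=\frac12\{K\wedge(m/3)\}$, and form $J=\lfloor n/(2m)\rfloor\ge n/(4m)$ disjoint groups of size $2m$.

Suppose that $\lambda\ge3$. In each group, compute $L_\infty(\mathcal S)-L_\infty(\mathcal S^c)$ with $\eta=1/12$. Let $M$ be the average over groups, and apply step (iii). By convexity of the exponential, (S2.2) holds with $\bar v(\mathcal S)$ replaced by the average conditional probability of a vote for $\mathcal S$. The error is therefore at most $2e^{-\lambda}$, as before. By (S2.1) and independence, Lemma S.2 applies with $\sigma=4/\sqrt{J\eta\lambda}$.

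Suppose instead that $\lambda<3$, so that $K\wedge m<18$. Run $A$ once in each group, let $\bar v(\mathcal S)$ be the vote share, and use $M=2\bar v-1$. The error is at most $P\{\bar v(\{a\}^c)\ge1/4\}\le4\varepsilon\le1/4$. Lemma S.2 applies with $\sigma=J^{-1/2}$.

In both subcases the leakage is at most
$$12\sigma\le C\sqrt{\frac{m}{n(K\wedge m)}}\le C\left(\sqrt{\frac m{kK}}+\frac{\sqrt n}k\right).\qquad∎$$

### S2.3 Proof of the Lower Bounds in Theorems 2 and 3

We use rules with labels $\pm1$. Mapping any additional output label to $+1$ increases neither error nor leakage, so we may assume that $\widehat A\in\{\pm1\}$. Then
$$\operatorname{Leak}_P(\widehat A)=\tfrac12E\left|E[\widehat A\mid W]-E\widehat A\right|.$$
Let $\widehat A$ be $\nu$-faithful, with leakage at most $\rho$ under all the laws considered.

*Step 1: a Gaussian instance.* Let $k\ge1$ and fix $R\ge1$. Define
$$\ell=\sqrt{2(K+R)/\gamma}+3R,\qquad p=\lceil e^{\ell^2/2}\rceil,\qquad m\mu^2=\ell^2+2(K+R),\qquad\mu_n=\sqrt n\,\mu.$$
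Let $W_i\sim N(\theta,I_p)$. The rule $A$ reports the product of the signs of the $p$ sample means based on $m$ observations. If $\theta=\mu s$ with $s\in\{\pm1\}^p$, it reports $\prod_ls_l$ except with probability
$$p\,\Phi(-\sqrt m\mu)\le2e^{\ell^2/2}\cdot\tfrac12e^{-m\mu^2/2}=e^{-K-R}\le\varepsilon.$$

Let $X=\sqrt n\,\bar W$ and $G(X)=E[\widehat A\mid X]$. By sufficiency, $G$ does not depend on $\theta$. Lemma S.3 applies with $\mathcal U=\{N(t,1):t\in\mathbb R\}$, $f_s=N(s\mu_n,1)$, $\chi=\operatorname{sign}$ and $pe_0\le e^{-R}$. Let $g$ be the resulting function.

The map $x\mapsto\sqrt{(1+\gamma)\{x^2+2(K+R)\}}-x$ equals $\sqrt{2\gamma(K+R)}$ at $x=\ell-3R$. Its derivative is at most $\sqrt{1+\gamma}-1\le\sqrt\gamma$, and its value at $x=\ell$ is $\mu_n-\ell>0$. Therefore $w=\mu_n-\ell+2R$ satisfies
$$2R<w\le\sqrt{2\gamma(K+R)}+3R\sqrt\gamma+2R.\tag{S2.4}$$

*Step 2: the values of $g$ near $\pm w$.* If $|x-w|\le R$, then $x>0$ and $0\le\mu_n-x\le\ell-R$. Since $\ell\ge3R$,
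$$pf(x)\ge\tfrac12e^{\ell^2/2}\varphi(\ell-R)\ge\frac{e^{5R^2/2}}{2\sqrt{2\pi}}.$$
Let $V$ have the probability density $\sqrt{\pi/2}\,\Phi(-|y|)$. Let $u$ be the density of $w+V$ conditional on $|V|\le R$. We have $u\le1$, because the density of $V$ is below $0.63$ and $P(|V|\le1)>0.79$.

Apply (S1.3) to $u$ and to its reflection, and then remove the conditioning. This gives
$$Eg(w+V)\ge1-2\nu-d_R,\qquad-Eg(-w+V)\ge1-2\nu-d_R,$$
where $d_R=4e^{-R}+3e^{-5R^2/4}+2P(|V|>R)$. Note that $d_R\to0$ as $R\to\infty$.

*Step 3: the cost of the transition.* Let $Z$ be standard normal. The variable $\operatorname{sign}Z$ has mean zero, so (S1.2) gives $|E[g(t+Z)\operatorname{sign}Z]|\le2\rho$ for every $t$. By Fubini's theorem,
$$\begin{aligned}4w\rho&\ge\int_{-w}^wE[g(t+Z)\operatorname{sign}Z]\,dt\\&=\int_0^\infty\varphi(z)\int_{-z}^z\{g(w+y)-g(-w+y)\}\,dy\,dz\\&=\sqrt{2/\pi}\,\{Eg(w+V)-Eg(-w+V)\}.\end{aligned}$$
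Step 2 now yields
$$\rho\ge\frac{1-2\nu-d_R}{\sqrt{2\pi}\,w}.\tag{S2.5}$$

For Theorem 2, take $\nu=1/4$ and a universal $R$ with $d_R\le1/4$. Since $K\ge1$, (S2.4) and (S2.5) give
$$\rho^*\ge\frac c{1+\sqrt{\gamma K}}.\tag{S2.6}$$
For Theorem 3, (S2.4) gives $w\le\{1+o(1)\}\sqrt{2\gamma K}$ for each fixed $R$. Letting $R\to\infty$ afterward proves the stated lower bound.

The leakage condition was used only to bound $E[g(t+Z)\operatorname{sign}Z]$. By the definition of $g$, this is an average of terms $\pm E_\theta[\widehat A\operatorname{sign}(\bar W^{(j)}-\theta_j)]$. This proves Remark 2.

*Step 4: a binary instance.* Now let $k\ge0$ and $\nu=1/4$. Put $r=\lceil m/2\rceil-1$. For a small $\omega>0$, set $p=\lceil\omega^{-r-1/2}\rceil$.

Each observation lies in $\{\pm1\}^p$ and has independent coordinates. Let $X_l\in\{\pm1\}^n$ be column $l$ of the data, and let $\mathcal U$ consist of the i.i.d. laws for a column. Under $f_s$, each entry differs from $s$ with probability $\omega$.

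The rule $A$ reports the product of the column majorities among the first $m$ observations. Let $\chi$ be the majority of a full column. Ties are broken arbitrarily. Either majority can be wrong only if at least $r+1$ entries are flipped. Thus the error of $A$, and also $pe_0$, can be bounded by
$$p\,2^n\omega^{r+1}\le2^{n+1}\sqrt\omega.$$

If a column $x$ has at most $r$ negative entries, or at most $r$ positive entries, then $pf(x)\ge\frac12\omega^{-1/2}(1-\omega)^n$. Apply Lemma S.3 with $G=E[\widehat A\mid W]$, taking $u$ in (S1.3) to be the point mass at $x$. For $\omega$ small enough, the error of $A$ is at most $\varepsilon$. Moreover, $g(x)\ge2/5$ for columns of the first kind and $g(x)\le-2/5$ for columns of the second kind.

*Step 5: a chain of neighboring laws.* We finish with a chaining argument of the type used by Impagliazzo et al. (2022) and Aamand et al. (2025). Let $u_\vartheta\in\mathcal U$ have entry mean $\sin\vartheta$, for $|\vartheta|\le\pi/2$. Define $\vartheta_0$ by
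$$\sin\vartheta_0=1\wedge\frac{k+2+4\sqrt n}{n}.$$
A column with sum at least $k+2$ has at most $r$ negative entries. Under $u_{\vartheta_0}$, a column is therefore of the first kind with probability at least $15/16$. This follows from Chebyshev's inequality if $\sin\vartheta_0<1$, and it is immediate otherwise. Hence $E_{\vartheta_0}g\ge1/4$, and likewise $E_{-\vartheta_0}g\le-1/4$.

If $|\vartheta-\vartheta'|\le n^{-1/2}$, the Hellinger affinity of $u_\vartheta$ and $u_{\vartheta'}$ is $\cos^n\{(\vartheta-\vartheta')/2\}\ge7/8$. The Cauchy–Schwarz inequality then gives $\sum_xu_\vartheta(x)\wedge u_{\vartheta'}(x)\ge\frac12(7/8)^2>1/3$. By the triangle inequality and (S1.2),
$$\tfrac13|E_\vartheta g-E_{\vartheta'}g|\le E_\vartheta|g-E_\vartheta g|+E_{\vartheta'}|g-E_{\vartheta'}g|\le4\rho.$$
At most $\lceil2\vartheta_0\sqrt n\rceil\le C(1+k/\sqrt n)$ such steps join $-\vartheta_0$ to $\vartheta_0$. Therefore
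$$\rho^*\ge\frac c{1+k/\sqrt n}.\tag{S2.7}$$
Inequalities (S2.6) and (S2.7) prove the lower bound in (2.3). The second also covers $k=0$. ∎

### S2.4 Proof of the Upper Bound in Theorem 3

Label the outcomes $\pm1$, and let $X=\sqrt n\,\bar W$. Let $\phi(y)$ be the conditional probability that $A_{[m]}=1$ given $m^{-1/2}\sum_{i\le m}W_i=y$. By sufficiency and Gaussian conditioning,
$$\bar\phi(x):=P(A_{[m]}=1\mid X=x)=E\,\phi\left(\sqrt{m/n}\,x+\sqrt{k/n}\,Z\right),\qquad Z\sim N(0,I_p).$$

If $\bar\phi$ is identically zero or one, a constant procedure suffices. Otherwise, the Neyman–Pearson lemma for two Gaussian shifts shows that $\Phi^{-1}\circ\bar\phi$ is $\gamma^{-1/2}$-Lipschitz. This is the randomized smoothing bound of Cohen et al. (2019) and Salman et al. (2019).

Put $z=\Phi^{-1}(1-K\varepsilon)$, so that $z/\sqrt{2K}\to1$. For large $K$, draw $\widehat A\in\{\pm1\}$ with conditional mean
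$$G(X)=\left(1-2\nu+\frac2K\right)\max\left[-1,\ \min\left\{1,\ \frac{\Phi^{-1}(\bar\phi(X))}{z}\right\}\right].$$
If $P(A_{[m]}=1)\ge1-\varepsilon$, Markov's inequality gives $\bar\phi(X)\ge1-K\varepsilon$ with probability at least $1-1/K$. The error is then at most $(\nu-1/K)+1/K=\nu$. The other label is symmetric, so $\widehat A$ is $\nu$-faithful.

The function $G$ is Lipschitz with constant $\Lambda=(1-2\nu+2/K)/(z\sqrt\gamma)$. Write $X=\sqrt n\theta+\mathsf B_1$ for a standard Brownian motion $\mathsf B$. Itô's formula, applied to the heat extension of $G$, gives $G(X)-EG(X)=\int_0^1H_t\cdot d\mathsf B_t$ with $|H_t|\le\Lambda$.

Add $\int_0^1(\Lambda^2-|H_t|^2)^{1/2}d\mathsf B_t'$, where $\mathsf B'$ is an independent scalar Brownian motion. By Lévy's characterization, the sum is $N(0,\Lambda^2)$. The added term has mean zero given $\mathsf B$, so Jensen's inequality gives $E|G-EG|\le\Lambda\sqrt{2/\pi}$. For every $\theta$, the leakage is therefore at most
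$$\frac{\Lambda}{\sqrt{2\pi}}=\{1+o(1)\}\frac{1-2\nu}{2\sqrt{\pi\gamma K}}.\qquad∎$$

### S2.5 Proofs for Section 3

*Proof of Corollary 2.* Condition on the offset. The lottery $A^\circ$ takes values in $\mathbb T$ and is independent of $W$. By Assumption 2, the distribution function of $Z_n(A^\circ)$ is within $e_n$ of $\Phi$. Theorem 1(i) gives the first claim.

Except with probability $2r/h$, the interval $[\tau_0-r,\tau_0+r]$ lies in one cell. The label of that cell is within $h$ of $\tau_0$, and the rounded rule reports it with probability at least $1-\varepsilon$. Theorem 1(ii) gives the second claim. ∎

*Proof of Theorem 4.* (i) Let $f^\circ$ be the output on an independent sample of size $n$, with fresh subsets but the same probes and the same $\xi$. It is independent of $W$.

Conditionally on the probes, Theorem 1(i) couples both selected labels to the same lottery. The labels therefore agree except with probability $2\Delta_n$. When they agree, either both outputs are $f_*$, or the outputs are members of the two lists with equal signatures.

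Each list has at most $B^2+1\le e^{9\lambda}$ functions, and the lists are independent of the probes. Two fixed functions have equal signatures with probability $\{1-d_P(f,g)\}^q$. By a union bound, the probability that some pair at distance above $19\lambda/q$ has equal signatures is at most $e^{18\lambda}e^{-19\lambda}\le\Delta_n$.

(ii) For $l\in\{m,n\}$, we have $P\{\mathsf s(\widehat f_l)\ne\mathsf s(f_0)\}\le qr$. Apply Theorem 1(ii) conditionally on the probes with $a=\mathsf s(f_0)$, and average over the probes. The selected label differs from $\mathsf s(f_0)$ with probability at most $e^\lambda(qr+e^{-k/3})$. If both that label and $\mathsf s(\widehat f_n)$ equal $\mathsf s(f_0)$, the output is $\widehat f_n$, because it comes first in the list. ∎

*Proof of Theorem 5.* Construct $f^\circ$ as above from one independent sample, and use it for all folds. It is independent of the $N$ observations. Theorem 4(i) and Assumption 3 give, for every $j$,
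$$E\int(\psi_{\widetilde f_j}-\psi_{f^\circ})^2\,dP\le D_N:=C_1\{3\Delta_n+(19\lambda/q)^\varkappa\}.$$

Fold $j$ is independent of $(\widetilde f_j,f^\circ)$. The sum over that fold of $\psi_{\widetilde f_j}-\psi_{f^\circ}$, centered by its conditional mean, therefore has second moment at most $ND_N/J$. By Minkowski's inequality,
$$\sqrt N(\widehat\theta-\bar\theta)=\frac1{\sqrt N}\sum_{i=1}^N\left\{\psi_{f^\circ}(W_i)-\int\psi_{f^\circ}\,dP\right\}+R_N,\qquad ER_N^2\le JD_N\to0.$$

Condition on $f^\circ$, and let $\sigma_\circ^2=\operatorname{Var}_P(\psi_{f^\circ})\ge c_1$. By the Berry–Esseen theorem, the leading term divided by $\sigma_\circ$ is asymptotically standard normal, uniformly in $P$ and $f^\circ$. The third-moment bound also makes the sample variance of $\psi_{f^\circ}(W_i)$ uniformly consistent for $\sigma_\circ^2$.

The corresponding sample standard deviation differs from $\widehat\sigma$ by at most the root mean square difference between the two sets of scores. That quantity has second moment at most $D_N$. Hence $\widehat\sigma/\sigma_\circ\to1$ in probability uniformly, and the first claim follows.

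The second claim follows from Theorem 4(ii) and a union bound over the $J$ folds. ∎
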